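# Schmidt eigenvalues of random pure states: sharp error of the Wishart–Laguerre approximation to the spectral density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schmidt eigenvalues of an $N\times M$ random pure state form a fixed trace Wishart–Laguerre ensemble, which is often replaced by the unconstrained ensemble with mean trace one. We determine the total variation distance between the two normalized spectral densities, with its leading constant, as $N\to\infty$ uniformly in $M\ge N$. It is of order $N^{-5/3}$, $N^{-1}$ and $N^{-1/2}$ for the orthogonal, unitary and symplectic classes respectively. Neither a larger environment nor a different variance lowers these orders. We also give an explicit correction which removes the leading error.

## 1. Introduction

The entanglement of a bipartite pure state is determined by its Schmidt eigenvalues. For a random state these follow the Wishart–Laguerre ensemble with trace fixed to one [1–3]. The constraint makes calculations harder, and it is often dropped in applications [4]. This seems harmless, since the relative fluctuation of the trace is only of order $(MN)^{-1/2}$.

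The exact spectral density with the constraint was obtained for the unitary class ($\beta=2$) by Adachi, Toda and Kubotani [5], and for the orthogonal class ($\beta=1$) with even $N$ by Vivo [6]. Kumar and Pandey [7] gave it for all dimensions and all three classes, including the symplectic one ($\beta=4$). Further exact results appear in [8]. Kumar and Pandey point out that the unconstrained ensemble is quantitatively inadequate, most visibly for small $N$. Their formulas are alternating hypergeometric sums, from which the size of the discrepancy is not apparent.

For large $N$ the two unitary ensembles have been compared in [9, 10]. Liu and Zhou [10] proved that their local statistics have the same limits. Fixed trace Gaussian ensembles are treated in [11, 12]. For *unconstrained* ensembles, oscillating corrections to the density were computed in [13–15]. We know of no earlier determination of the order of the total variation distance between the two densities, in any of the three classes.

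Our aim is to find this distance, and so to establish how far the exact formulas of [7] can be traded for the simpler ones. The trace fluctuations turn out to move each bulk eigenvalue by about one level spacing, whatever the value of $M$. For $\beta=2,4$ they damp the oscillations of the density by a finite factor, and this dominates the error. For $\beta=1$ the oscillations cancel at leading order and the spectral edges dominate.

Sections 2 and 3 describe the two ensembles. Section 4 contains the asymptotic results, and section 5 an example at finite $N$. Section 6 concludes. The asymptotic results are proved in the appendices.

## 2. Wishart–Laguerre ensemble

### 2.1. Joint density and notation

Let $M\ge N$ and $\beta\in\{1,2,4\}$. The eigenvalues have joint density proportional to

$$
\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^N x_j^{\beta(M-N+1)/2-1}e^{-x_j/w}. \tag{1}
$$

For $\beta=4$ each Kramers pair is counted once. The variance of the matrix elements only sets the scale $w$. We take $w=2$ for $\beta=1$ and $w=1$ otherwise.

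Put $(m,n)=(M,N)$ for $\beta=1,2$ and $(m,n)=(2M,2N)$ for $\beta=4$. Let

$$
a=m-n,\qquad D=\beta MN/2,\qquad \gamma=N/M .
$$

We work in the variable $u=\ln x$. **A prime denotes $d/du=x\,d/dx$**, except on the Airy function, and all norms refer to $du$.

### 2.2. Spectral densities

The Laguerre functions

$$
\psi_j=(-1)^j\sqrt{j!/(j+a)!}\;x^{(a+1)/2}e^{-x/2}L_j^{(a)}(x)
$$

are orthonormal. With $b_j=\sqrt{j(j+a)}$ they satisfy [16]

$$
x\psi_j=b_{j+1}\psi_{j+1}+(2j+a+1)\psi_j+b_j\psi_{j-1},\qquad 2\psi_j'=b_j\psi_{j-1}-b_{j+1}\psi_{j+1}. \tag{2}
$$

Write $\psi=\psi_n$, $\phi=b_n\psi_{n-1}$ and $K=\sum_{j<n}\psi_j^2$. The level density $g$ of the points $\ln x_j$, which has total mass $N$, is

$$
g=\begin{cases}K+\tfrac12\phi\Psi,&\beta=1,\\ K,&\beta=2,\\ \tfrac12K+\tfrac14\psi\Phi,&\beta=4,\end{cases}\qquad \Psi'=\psi,\quad \Phi'=\phi. \tag{3}
$$

Here $\Phi$ vanishes at $u=\pm\infty$. For even $n$ the limits of $\Psi$ at $u=\pm\infty$ are opposite. For odd $n$ its constant of integration is fixed by $\int g\,du=N$. These are the formulas of [7, section 2.2], with the sums over alternate Laguerre polynomials collapsed by the second relation in (2); see also [17].

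For $\beta=1$ and either parity of $n$,

$$
p_j:=\int\Psi\psi_j\,du=0\qquad(0\le j\le n). \tag{4}
$$

Indeed, integration by parts and (2) give $b_jp_{j-1}=b_{j+1}p_{j+1}$ for $j<n$. Thus the odd $p_j$ vanish and the even ones are nonzero multiples of $p_0$. For even $n$ we have $p_n=\int\Psi\Psi'du=0$. For odd $n$ the normalization gives $p_{n-1}=0$.

We shall use

$$
c=m+n+1,\quad B=\sqrt{(m+\tfrac12)(n+\tfrac12)},\quad x_\pm=c\pm2B,\quad Q=\tfrac14(x_+-x)(x-x_-).
$$

On $[x_-,x_+]$ we write $x=c+2B\cos\theta$, so that $Q=B^2\sin^2\theta$. With $y=\psi/\sqrt x$, Laguerre's equation reads

$$
y''+Qy=0,\qquad \psi''-\psi'+(Q+\tfrac14)\psi=0,\qquad \phi''-\phi'+(Q+\tfrac14-x)\phi=0. \tag{5}
$$

From (2) and (5) we obtain

$$
\phi=\psi'+\tfrac12(x-c)\psi,\qquad K'=-\phi\psi,\qquad K=y'^2+Qy^2-\tfrac12\psi^2. \tag{6}
$$

The last identity holds because both sides have the same derivative and vanish at infinity.

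## 3. Fixed trace ensemble

Let $T=\sum_jx_j$. The Schmidt eigenvalues have the law of $\lambda_j=x_j/T$. The variable $T/w$ is independent of them and is gamma distributed with shape $D$ [2, 3, 7].

Let $f$ be the level density of the points $\ln(wD\lambda_j)$. Then $g$ is the convolution of $f$ with the law of $\ln(T/wD)$. With $\hat g(t)=\int e^{itu}g\,du$, this means

$$
\hat f(t)=\mu(t)\,\hat g(t),\qquad \mu(t)=\frac{\Gamma(D)D^{it}}{\Gamma(D+it)}. \tag{7}
$$

Let $\mathcal R$ be the level density of the $\lambda_j$. Let $R$ be that of the points $x_j/wD$, whose sum has mean one. The distance that we study is

$$
\Delta_\beta(M,N)=\frac1{2N}\int_0^\infty|\mathcal R(\lambda)-R(\lambda)|\,d\lambda=\frac{\|f-g\|_1}{2N}.
$$

It is the largest error that dropping the constraint can cause in the mean of $N^{-1}\sum_jF(\lambda_j)$, over functions $0\le F\le1$.

## 4. Distance between the spectral densities

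### 4.1. Sharp rates

**Theorem 1.** *As $N\to\infty$, uniformly in $M\ge N$,*

$$
\Delta_1\sim\frac J4\Big[(1+\sqrt\gamma)^{4/3}+(1-\sqrt\gamma)^{4/3}\Big]N^{-5/3}, \tag{8}
$$

$$
\Delta_2\sim\frac1{2\pi^2N}\int_0^\pi\frac{e^{2\sin^2\theta}-1}{\sin\theta}\,d\theta, \tag{9}
$$

$$
\Delta_4\sim\frac1{\sqrt{2\pi^3N}}\int_0^\pi\big(e^{\sin^2\theta}-1\big)\Big(\frac{\sin\theta}{1+\gamma+2\sqrt\gamma\cos\theta}\Big)^{1/2}d\theta. \tag{10}
$$

*Here $J=\int_{-\infty}^\infty|E(\xi)|\,d\xi$ is finite and positive, with*

$$
E(\xi)=\mathrm{Ai}(\xi)\Big(\xi\int_{-\infty}^\xi\mathrm{Ai}(s)\,ds-\mathrm{Ai}'(\xi)\Big).
$$

*Moreover, there are absolute constants $c_0>0$ and $N_0$ such that, for $M\ge N\ge N_0$,*

$$
\inf_{s>0}\frac1{2N}\int_0^\infty|\mathcal R(\lambda)-sR(s\lambda)|\,d\lambda\ \ge\ c_0\,\Delta_\beta(M,N). \tag{11}
$$

The coefficients in (8)–(10) are bounded above and below by positive constants for $0\le\gamma\le1$. In particular the error does not disappear as $M\to\infty$. In the unitary class its leading term, about $0.456/N$, does not depend on $M$ at all. Inequality (11) says that no choice of variance improves the order.

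### 4.2. Removal of the leading error

Let $W(v)=(e^{v^2/2}-1)/v^2$, with $W(0)=\frac12$. Put $\omega=\sqrt{8/\beta}\,\sin\theta$ on $[x_-,x_+]$ and $\omega=0$ elsewhere.

**Theorem 2.** *As $N\to\infty$, uniformly in $M\ge N$,*

$$
\Big\|f-g+\frac{W(\omega)}{D}\,g''\Big\|_1=o\big(\|f-g\|_1\big). \tag{12}
$$

For $\beta=2,4$ the leading oscillation of $g$ has local frequency asymptotic to $\omega\sqrt D$. Equation (12) therefore says that fixing the trace multiplies its amplitude by

$$
e^{\omega^2/2}=\exp\Big(\frac4\beta\sin^2\theta\Big).
$$

At the centre of the spectrum this factor is $e^2$ for $\beta=2$ and $e$ for $\beta=4$, for every aspect ratio. For $\beta=1$ only the edges contribute at leading order, so (12) involves only the value $W(0)$.

In the symplectic class, the exact unconstrained density improves on the Marčenko–Pastur law by no more than a constant factor.

**Corollary 3.** *Let $\beta=4$ and $N\to\infty$. Consider the total variation distance from $\mathcal R/N$ to the Marčenko–Pastur law with ratio $\gamma$ and mean $1/N$. Uniformly in $M\ge N$, it is asymptotic to the right side of (10) with $e^{\sin^2\theta}-1$ replaced by $e^{\sin^2\theta}$.*

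## 5. An example with equal subsystems

The damping can change the shape of the density completely.

**Proposition 4.** *Let $\beta=2$ and $M=N\ge3$. Then $R$ is strictly decreasing, whereas $\mathcal R$ has exactly $N-1$ local maxima in $(0,1)$.*

*Proof.* For $a=0$, (6) gives $K'-K=-(y'+xy/2)^2$. Hence

$$
\frac d{dx}\frac Kx=-e^{-x}\Big(\frac{dL_N}{dx}\Big)^2 .
$$

This proves the first claim. It also shows that this derivative has $2N-2$ positive zeros, counted with multiplicity.

The function $K/x$ is a linear combination of gamma densities of shapes $p=1,\dots,2N-1$. By (7), $\mathcal R$ is the same combination of beta densities with parameters $(p,D-p)$. It is thus $(1-\lambda)^{D-2N}$ times a polynomial of degree at most $2N-2$. So $\mathcal R(1)=0$, and $d\mathcal R/d\lambda$ has at most $2N-2$ zeros in $(0,1)$.

On the other hand, $x_j=T\lambda_j$ gives

$$
\frac d{dx}\frac Kx=\frac{x^{D-2}}{\Gamma(D)}\int_0^1\frac{d\mathcal R}{d\lambda}\,\lambda^{1-D}e^{-x/\lambda}\,d\lambda .
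$$

The real zeros of a Laplace transform, counted with multiplicity, are at most as many as the sign changes of the transformed function [18]. Therefore $d\mathcal R/d\lambda$ changes sign exactly $2N-2$ times. Half of these changes are maxima. ∎

## 6. Conclusion

For large $N$ and all $M\ge N$, dropping the trace constraint changes the normalized spectral density by an amount of order $N^{-5/3}$, $N^{-1}$ or $N^{-1/2}$, according to the class. The exact formulas of [7] therefore matter most in the symplectic case.

The relative amplitude $N^{-2/\beta}$ of the oscillations [15] suggests the exponent $\min(2/\beta,\,5/3)$ for general $\beta>0$, with a transition at $\beta=6/5$. We have proved this only for $\beta=1,2,4$.

## Appendix A. Estimates for the Laguerre functions

To prove uniformity it suffices to argue along an arbitrary sequence with $N\to\infty$ and $M\ge N$, passing to subsequences when needed. We may thus assume that $a$ is constant or that $a\to\infty$. Note that $c\asymp m$, $B^2\asymp D$ and $B^2/c\asymp n$.

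A *bulk set* is a set $\epsilon\le\theta\le\pi-\epsilon$ with $\epsilon>0$ fixed. Since $x\ge m\sin^2\theta$, we have $x\asymp m$ on a bulk set.

On $(x_-,x_+)$ let $d$ be the distance from $x$ to the nearer endpoint, and put

$$
r=\frac{Bx}Q,\qquad \eta=\frac r{\sqrt Q},\qquad \alpha=x^{1/2}Q^{-1/4}=B^{-1/2}\eta^{1/2}\sqrt Q .
$$

We have $Bd/2\le Q\le Bd$. It follows that $r\ge1$, $r\,du\asymp dx/d$ and $\eta\asymp B^{-1/2}xd^{-3/2}$. Also $|Q'|\le rQ$ and $x^2\le r^2Q$, so that $|Q^{(j)}|\le Cr^jQ$ for $j\le3$.

The ratio $x/d$ decreases as $x$ moves towards $c$. Hence, up to a constant factor, $\eta$ decreases at least as fast as $d^{-1/2}$. Since $\eta(c)\asymp1/n$, we get

$$
\eta\ge\frac1{Cn},\qquad \Big|\int_{\ln c}^{\ln x}r\eta^p\,du\Big|\le C_p\,\eta(x)^p\quad(p>0). \tag{A.1}
$$

As $\ln\eta$ is convex in $u$, the set $I_\epsilon=\{\eta\le\epsilon\}$ is an interval. On $I=I_1$ we have $1\le\sqrt Q\le\eta Q$ and $x\le\eta Q$. On a bulk set $\eta\asymp1/n$.

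### A.1. The oscillatory region

We use the Liouville–Green theorem [19, chapter 6, theorem 2.2]. For $Q>0$, the equation $y''+Qy=0$ has solutions $Q^{-1/4}e^{\pm i\int\sqrt Q\,du}(1+e_\pm)$ with $|e_\pm|,\ Q^{-1/2}|e_\pm'|\le e^V-1$. Here $V$ is the integral of $|Q^{-1/4}(Q^{-1/4})''|$ from a chosen base point.

With base point $x=c$, (A.1) gives $V=O(\eta)$. So there are a constant $A>0$ and a phase $\Theta$, with $\Theta'=\sqrt Q$, such that on $I$

$$
\begin{aligned}
\psi&=A\alpha\,[\cos\Theta+O(\eta)],&\psi'&=-A\alpha\sqrt Q\,[\sin\Theta+O(\eta)],\\
\phi&=A\alpha B\,[\cos(\Theta+\theta)+O(\eta)],&\phi'&=-A\alpha B\sqrt Q\,[\sin(\Theta+\theta)+O(\eta)],\\
K&=A^2\sqrt Q\,[1+O(\eta)].
\end{aligned} \tag{A.2}
$$

The last three formulas follow from (5) and (6).

By (2), the moments of $(x-c)/2B$ under $\psi^2du$ converge to those of $\cos\theta$ under $d\theta/\pi$. On a bulk set $|d\Theta/d\theta|\asymp n$, so (A.2) shows that $\psi^2du$ averages to $A^2d\theta$. Hence $A^2\to1/\pi$.

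### A.2. The edges

Call $x_+$ a *soft edge*, and also $x_-$ if $a\to\infty$. At a soft edge put

$$
x=x_\pm e^{\pm\delta\xi},\qquad \delta=\delta_\pm=(Bx_\pm)^{-1/3}.
$$

Then $\delta\to0$; at the lower edge this follows from $x_+x_-=a^2$. Also $(B\delta)^{-1}=O(n^{-1/3})$ and $x_\pm\delta/B=O(n^{-2/3})$. Consequently $\delta^2Q\to-\xi$ locally uniformly, with derivatives, and $\eta\to|\xi|^{-3/2}$ for $\xi<0$.

The function $Y=\delta^{-1/2}y$ solves $Y_{\xi\xi}=-\delta^2QY$. By (A.2) its data at $\xi=-2$ are bounded, so a subsequence converges to a solution of Airy's equation.

For $\xi>0$ the coefficient $-\delta^2Q$ is positive and increasing, and $Y$ vanishes at infinity. Thus $|Y|$ is convex and decreasing there. Comparison with $e^{-\xi}$ on $\xi\ge2$ gives $|Y|+|Y_\xi|\le Ce^{-\xi}$. The limit is therefore $\kappa\,\mathrm{Ai}$ for some $\kappa$. Matching amplitudes with (A.2) as $\xi\to-\infty$ gives $\kappa^2=1$. At $x_+$ we have $\kappa=1$, because $\psi>0$ for large $x$.

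Using (6), we conclude that

$$
B^{1/2}\delta\,\psi\to\kappa\,\mathrm{Ai}(\xi),\qquad B^{-1/2}\delta\,\phi\to\pm\kappa\,\mathrm{Ai}(\xi), \tag{A.3}
$$

locally uniformly, with two $\xi$-derivatives. These functions and derivatives are $O(e^{-\xi/2})$ for $\xi\ge0$. The reason is that all coefficients multiplying $Y$ and $Y_\xi$ in them grow at most like a polynomial times $e^{C\delta\xi}$.

If $a$ is constant, the region below $I_\epsilon$ lies in $x\le C_\epsilon/n$. There the power series of the Laguerre polynomials gives

$$
\psi,\psi',\psi''=O(\sqrt x),\qquad \phi,\phi',\phi''=O(n\sqrt x). \tag{A.4}
$$

### A.3. Antiderivatives

**Lemma A.** *For every antiderivative $\Psi$ of $\psi$ there is a number $\ell$ such that*

$$
\Psi=\ell-\psi'/Q+O(B^{-1/2}\eta^{3/2})\quad\text{on } I. \tag{A.5}
$$

*Moreover $\|\Psi-\ell\|_\infty=O(B^{-1/2})$. At a soft edge $B^{1/2}(\Psi-\ell)\to\pm\kappa\int_{-\infty}^\xi\mathrm{Ai}$, including at $\xi=+\infty$. If (4) holds, then all this is true with $\ell=0$.*

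*Proof.* Put $P=1/Q-Q'/Q^2$ and $H=\Psi+\psi'/Q-P\psi$. Then $P\psi=O(r\alpha/Q)=O(B^{-1/2}\eta^{3/2})$. By (5),

$$
H'=-\Big(P'+\frac1{4Q}\Big)\psi=O(rB^{-1/2}\eta^{3/2}).
$$

Now (A.1) gives (A.5), with $\ell$ the value of $H$ at $x=c$. In particular $\Psi-\ell=O(B^{-1/2}\eta^{1/2})$ on $I$. Integrating (A.3) and (A.4) gives the uniform bound and the edge limits.

Suppose that (4) holds. Let $\nu$ be the probability measure proportional to $x^{n-2}\psi_0\,du$. Under $\nu$, the variable $x$ is chi-squared with $c-4$ degrees of freedom. The function $Qx^{n-2}\psi_0$ lies in the span of $\psi_0,\dots,\psi_n$, while $\psi'$ lies in the span of $\psi_{n-1}$ and $\psi_{n+1}$. Therefore

$$
0=\int(Q\Psi+\psi')\,d\nu=\ell\int Q\,d\nu+\int\big[Q(\Psi-\ell)+\psi'\big]\,d\nu .
$$

Here $\int Q\,d\nu\sim B^2$. On $|x-c|\le B$ the bracket is $O(B^{3/2}n^{-3/2})$, by (A.5). The complement of this set has $\nu$-measure $O(e^{-n/C})$.

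The bracket has $L^2(\nu)$ norm $O(B^{3/2})$. Indeed $\int Q^2d\nu=O(B^4)$, $\|\psi'\|_2=O(B)$ and $d\nu/du=O(\sqrt c)$. The Cauchy–Schwarz inequality on the complement now gives $\ell=O(B^{-1/2}n^{-3/2})$. By (A.1) this can be absorbed in the error of (A.5). ∎

## Appendix B. Second derivative of the level density

Put $G=g''/D$ and $S=\|G\|_1$. We locate the mass of $|G|$ in each class.

**Unitary class.** By (6) and (A.2), on $I$,

$$
G=\frac{A^2Bx}{D}\,[\sin(2\Theta+\theta)+O(\eta)]. \tag{B.1}
$$

By (A.3) and (A.4), the mass of $|g''|$ outside $I$ is $O(\delta_+^{-2})=o(D)$. On $I$ we have $|G|\,du\le C\sin\theta\,d\theta$. The modulus of the rapidly oscillating sine averages to $2/\pi$. So, for fixed continuous $p$,

$$
\int p(\omega)|G|\,du=\frac4{\pi^2}\int_0^\pi p(2\sin\theta)\sin\theta\,d\theta+o(1). \tag{B.2}
$$

**Symplectic class.** Apply Lemma A, with $(m-1,n-1)$ in place of $(m,n)$, to $\Phi/b_n$. Since $\Phi$ vanishes at infinity and $\int_{-\infty}^\infty\mathrm{Ai}=1$, we find $\|\Phi\|_\infty=O(\sqrt B)$, and $\Phi\sim-\sqrt B$ on bulk sets.

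By (2) and the Cauchy–Schwarz inequality, $K''$, $\psi'\phi$ and $\psi\phi'$ have $L^1$ norms $O(B^2)$. Hence $G=\psi''\Phi/4D+O(1)$ in $L^1$. On a bulk set,

$$
\frac{\psi''\Phi}{4D}=\frac{A\alpha Q\sqrt B}{4D}\,[\cos\Theta+o(1)]. \tag{B.3}
$$

On all of $I$ we have $D^{-1}|\psi''\Phi|\,du\le C\sqrt N\sin^{3/2}\theta\,d\theta$. Outside $I$ this term has mass $o(1)$, by (A.3) and (A.4). Since $B^2/D\to2$,

$$
\int p(\omega)|G|\,du=\frac{2\sqrt{2N}}{\pi^{3/2}}\int_0^\pi\frac{p(\sqrt2\sin\theta)\,\sin^{5/2}\theta}{\sqrt{1+\gamma+2\sqrt\gamma\cos\theta}}\,d\theta+o(\sqrt N). \tag{B.4}
$$

In both of these classes, a large bulk set carries all but an arbitrarily small fraction of $S$.

**Orthogonal class.** By (3) and (6), $g'$ is a Wronskian:

$$
2g'=\phi'\Psi-\phi\psi,\qquad 2g''=\phi''\Psi-\phi\psi'=(\phi''+Q\phi)\Psi-\phi\,(Q\Psi+\psi').
$$

On $I$, equations (5) and (A.2) give $\phi''+Q\phi=O(B\alpha\eta Q)$. Lemma A with $\ell=0$ gives $\Psi=O(\alpha/\sqrt Q)$ and $Q\Psi+\psi'=O(\alpha\eta\sqrt Q)$. Thus $g''=O(Bx\eta)$ on $I$, which is smaller than in the unitary class by the factor $\eta$.

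The endpoints of $I_\epsilon$ lie at distances $d_\pm$ from $x_\pm$, where $d_\pm^{3/2}\ge B^{-1/2}x_\pm/(C\epsilon)$. Therefore

$$
\int_{I_\epsilon}|g''|\,du\le C\sqrt B\int_{I_\epsilon}x\,d^{-3/2}dx\le C\sqrt B\sum_\pm x_\pm d_\pm^{-1/2}+CB\le C\big(\epsilon^{1/3}+o(1)\big)\,\delta_+^{-2}.
$$

At a soft edge, (A.3) and Lemma A give

$$
\delta^3g''\to\tfrac12E(\xi)\quad\text{in } L^1([-L,\infty),d\xi)\ \text{ for every } L. \tag{B.5}
$$

The bound on $I$ shows that $E=O(|\xi|^{-3/2})$ as $\xi\to-\infty$, so $J<\infty$. Also $E(0)\neq0$, so $J>0$. If $a$ is constant, the region below $I_\epsilon$ contributes only $O(1)$ to $\|g''\|_1$, by (A.4).

Letting $\epsilon\to0$ after $N\to\infty$, we obtain

$$
S\sim\frac J{2D}\sum_\pm(Bx_\pm)^{2/3}\sim J\big[(1+\sqrt\gamma)^{4/3}+(1-\sqrt\gamma)^{4/3}\big]N^{-2/3}. \tag{B.6}
$$

Here the soft edge regions $\xi\ge-L$, with $L$ large, carry all but an arbitrarily small fraction of $S$.

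## Appendix C. Relation between the two level densities

The multiplier $\mu$ in (7) grows exponentially, so high frequencies have to be controlled separately.

### C.1. Rotation into the complex plane

Write $F_\sigma(x)=F(e^{i\sigma}x)$ for $0\le\sigma<\pi/2$. We claim that

$$
\|g_\sigma\|_1\le Cn^2(\cos\sigma)^{-c}e^{3B\sigma}. \tag{C.1}
$$

We first show that $\|\psi_j\|_1\le CnB^{-1/2}$ for $j\le n$. By (2), $\|(x-c)\psi_j\|_2\le CB$. By the Cauchy–Schwarz inequality, the region $x>c/2$ then contributes at most $C(B/c)^{1/2}$.

For $a\ge1$, the identity $L_j^{(a)}=\sum_{i\le j}L_i^{(a-1)}$ gives $\int x^{-1}\psi_j^2du=1/a$. Hölder's inequality bounds the contribution of $x<c/2$ by

$$
\Big(\int_{x<c/2}\psi_j^2\,du\Big)^{1/4}\Big(\frac ca\Big)^{1/4}\Big(\int_{x<c/2}\sqrt{x/c}\,du\Big)^{1/2}\le Cn^{1/4}(B/c)^{1/2}.
$$

For $a=0$ we use instead $|\psi_j|\le\sqrt x$ and $B\asymp n$. The stated bound follows, because $B/c\asymp n/B$.

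Next we use the multiplication formula

$$
L_j^{(a)}(zx)=\sum_{k=0}^j\binom{j+a}{k}z^{j-k}(1-z)^kL_{j-k}^{(a)}(x),\qquad z=1+i\tan\sigma .
$$

Up to a real dilation and a factor of modulus one, it expresses $(\psi_j)_\sigma$ as a combination of $\psi_0,\dots,\psi_j$. For $j\le n$, the squared moduli of the coefficients sum to

$$
(\cos\sigma)^{-(2j+a+1)}\sum_k\binom{j+a}k\binom jk\sin^{2k}\sigma\ \le\ \Lambda:=(\cos\sigma)^{-c}e^{2B\sigma}.
$$

Hence $\|(\psi_j)_\sigma\|_2^2\le\Lambda$ and $\|(\psi_j)_\sigma\|_1\le Cn^{3/2}B^{-1/2}\Lambda^{1/2}$. In particular $\|K_\sigma\|_1\le n\Lambda$.

Finally, $\Psi_\sigma=\Psi+i\int_0^\sigma(\psi)_\tau\,d\tau$. The first term is $O(B^{-1/2})$ by Lemma A, and the second has $L^2$ norm at most $\sigma\Lambda^{1/2}$. So $\|(\phi\Psi)_\sigma\|_1\le C(n^{3/2}+B\sigma)\Lambda$. The same argument applies to $\psi\Phi$, and (C.1) follows.

In each closed subsector of the right half plane, $g$ is analytic, is $O(|x|^{1/2})$ at zero and decays exponentially at infinity. Rotation of the contour therefore gives

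$$
\hat g(t)=e^{-t\sigma}\,\widehat{g_\sigma}(t). \tag{C.2}
$$

### C.2. High frequencies

Put $v=t/\sqrt D$, and let $\mathcal T[p]$ denote multiplication of the Fourier transform by $p(v)$. Suppose that $p$ is supported in an interval of bounded length. The Cauchy–Schwarz inequality and Plancherel's theorem, applied to the convolution kernel, give

$$
\|\mathcal T[p]\|_{L^1\to L^1}\le C\sup\big(|p|+|dp/dv|\big). \tag{C.3}
$$

Choose a smooth even $\varrho$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\varrho(v-j)=1$. Let $\chi=\sum_{|j|\le8}\varrho(\cdot-j)$, which equals one on $[-8,8]$. Let $f_j=\mathcal T[\varrho(\cdot-j)]f$.

Take $j\ge9$ and $\sigma_j=\arctan((j+1)/\sqrt D)$. Stirling's formula gives

$$
|\mu(t)|\le C(1+t^2/D^2)^{-(2D-1)/4}e^{t\arctan(t/D)},\qquad \Big|\frac{d\ln\mu}{dv}\Big|\le C(1+|v|).
$$

For $|v-j|\le1$ we have $v^2\ge0.64(j+1)^2$, and hence $|\mu(t)|e^{-t\sigma_j}\le C(\cos\sigma_j)^{D/2}$. Combining (7) and (C.1)–(C.3), for $\sigma_j\le\sigma<\pi/2$,

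$$
\|f_j\|_1\le Cn^2(j+\sigma\sqrt D)\,(\cos\sigma_j)^{D/2}(\cos\sigma)^{-c}\exp\big(3B\sigma-(j-1)\sqrt D(\sigma-\sigma_j)\big).
$$

For large $N$ we have $B\le2\sqrt D$, $c\le D/8$ and $cN/D=O(1)$. There are two cases.

* If $j+1\le\sqrt D$, take $\sigma=\sigma_j+\sqrt{N/D}\le1$. Then $(\cos\sigma_j)^{D/2}(\cos\sigma)^{-c}\le e^{-D\sigma_j^2/4+c\sigma^2}\le C$. Hence $\|f_j\|_1\le Cn^2(j+\sqrt N)e^{6j-(j-7)\sqrt N}$.
* If $j+1>\sqrt D$, take $\sigma=\sigma_j$. Then $\|f_j\|_1\le Cn^2j\,e^{10\sqrt D}\big(1+(j+1)^2/D\big)^{-D/8}$.

Both series sum to $O(e^{-\sqrt N})$. Negative $j$ follow by complex conjugation. Since $g$ is the convolution of $f$ with a probability measure,

$$
\|g-\mathcal T[\chi]g\|_1\le\|f-\mathcal T[\chi]f\|_1=O(e^{-\sqrt N}). \tag{C.4}
$$

### C.3. Low frequencies

By Stirling's formula, $\mu(\sqrt Dv)\to e^{v^2/2}$ locally uniformly for complex $v$. Write

$$
\mu(\sqrt Dv)=1+i\epsilon_Dv+v^2W_D(v).
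$$

Then $\epsilon_D=O(D^{-1/2})$, and $W_D\to W$ locally uniformly with derivatives.

After multiplication by $\chi$, the linear term contributes $O(\|g'\|_1/D)$ to $f-g$. By Landau's inequality $\|g'\|_1^2\le C\|g\|_1\|g''\|_1$, this is $O(\sqrt{S/N})$. Appendix B gives $S\ge N^{-2/3}/C$ in every class. So this term and the errors in (C.4) are $o(S)$.

Since $\hat G=-v^2\hat g$, (C.3) now yields

$$
f-g=-\mathcal T[\chi W]\,G+o(S)\quad\text{in }L^1. \tag{C.5}
$$

## Appendix D. Proofs of the results in section 4

### D.1. Equations (8)–(10) and (12)

We claim that, for every fixed smooth even $p$ of compact support,

$$
\mathcal T[p]\,G=p(\omega)\,G+o(S)\quad\text{in }L^1. \tag{D.1}
$$

The left side is $\int k(z)\,G(u+z/\sqrt D)\,dz$, where $k$ is a fixed even Schwartz function with Fourier transform $p$. Large $|z|$ contribute an arbitrarily small fraction of $S$, so it suffices to examine bounded $z$.

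For $\beta=2,4$ we may restrict to a bulk set and use (B.1) or (B.3). The shift by $z/\sqrt D$ changes $\theta$ by $O(1/N)$ and the amplitude by a factor $1+o(1)$. It changes the phase, which is $2\Theta+\theta$ or $\Theta$ respectively, by $\omega z+o(1)$. Integration against $k$ gives (D.1).

For $\beta=1$ we may restrict to the soft edge regions. There the shift changes $\xi$ by $O(1/(\delta\sqrt D))=o(1)$. By (B.5), $\mathcal T[p]G=p(0)G+o(S)$. Since $\omega\to0$ in these regions, (D.1) holds again.

As $\chi(\omega)=1$, equations (C.5) and (D.1) give

$$
f-g=-W(\omega)\,G+o(S). \tag{D.2}
$$

Since $W\ge\frac12$ and $W(\omega)$ is bounded, $\|f-g\|_1\asymp S$. This proves Theorem 2.

Taking $p=W$ in (B.2) and (B.4), and dividing by $2N$, gives (9) and (10). For $\beta=1$ we have $\|f-g\|_1\sim S/2$, and (B.6) gives (8).

### D.2. Inequality (11)

A change of scale replaces $g$ by a translate $g^h=g(\cdot+h)$. We must show that $\|f-g^h\|_1\ge S/C$ for every $h$.

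Let $\beta=2$ or $4$. By (7), (C.3) and (D.1),

$$
\mathcal T[v^2\chi]f=-e^{\omega^2/2}G+o(S),\qquad \mathcal T[v^2\chi]g=-G+o(S).
$$

This operator is bounded on $L^1$ and commutes with translations. By the triangle inequality,

$$
C\|f-g^h\|_1\ge\int\big(e^{\omega^2/2}-1\big)|G|\,du-o(S).
$$

The right side is of order $S$, by (B.2) or (B.4).

Let $\beta=1$. We may assume that $h\ne0$ and $\|f-g^h\|_1\le S$. Then $\|g-g^h\|_1\le2S$.

By (A.2) and Lemma A, $g\sim\sqrt Q/\pi$ on bulk sets. Moreover

$$
\int_{x_-<x<x_+}\sqrt Q\,du=\pi(n+\tfrac12),\qquad \sqrt Q\,du\le Cn\,d\theta. \tag{D.3}
$$

So some bulk set carries at least $3N/4$ of the mass of $g$. Its length in $u$ is $L=O(N/B)$. With $j=\lceil L/|h|\rceil$ we get

$$
N\le\|g-g^{jh}\|_1\le2jS,
$$

and hence $|h|=O(S/B)=o(\delta_+)$.

Consider the window $|\xi|\le1$ at the upper edge. Near it $g'=O(\delta_+^{-2})$, so the mass of $|g-g^h|$ in it is $O(|h|/\delta_+)=o(S)$. The mass of $|f-g|$ in the same window is at least $S/C$, by (B.5) and (D.2). This proves (11).

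### D.3. Corollary 3

Let $\beta=4$, and write $Q_+=\max(Q,0)$. By (A.2)–(A.4) and (6),

$$
\|K-A^2\sqrt{Q_+}\|_1\le C\int_Ir\,du+O(1)=O(\ln n).
$$

For the last step, the endpoints of $I$ satisfy $B/d_\pm=O(n^2)$. Comparing total masses by (D.3) gives $A^2=1/\pi+O(n^{-1}\ln n)$.

In the variable $u$, the Marčenko–Pastur level density is $\sqrt{(Q-x/2)_+}/2\pi$. It lies below $\sqrt{Q_+}/2\pi$, and their masses differ by $1/4$. Its $L^1$ distance from $K/2$ is therefore $O(\ln n)$.

On a bulk set, (B.3) gives $G=-\omega^2\psi\Phi/4+o(\sqrt N)$ in $L^1$. On $I$ we have $|\psi\Phi|\,du\le C\sqrt N\sin^{-1/2}\theta\,d\theta$, and outside $I$ the mass of $|\psi\Phi|$ is $O(1)$. So (3) and (D.2) give

$$
f-\tfrac12K=\tfrac14e^{\omega^2/2}\,\psi\Phi+o(\sqrt N)\quad\text{in }L^1.
$$

We insert (A.2) and $\Phi\sim-\sqrt B$, and average $|\cos\Theta|$ as in (B.4). Division by $2N$ gives the corollary. ∎
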